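# Polya Trees, One Ball at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mauldin, Sudderth and Williams showed that an infinite tree of Polya urns generates an exchangeable sequence, that its de Finetti measure is built from independent Dirichlet vectors, and that these measures form a conjugate family. We obtain the three statements together by iterating the classical Dirichlet identity for a single ball. As in the original, there are finitely many colors, the weights are nonnegative reals, and no urn is empty. The proof needs neither de Finetti's theorem, nor Dirichlet moment formulas, nor the representation theorem for one urn. The identity is old, and the contribution is the economy of the argument.

*Mathematics Subject Classification.* Primary 60G09. Secondary 60G57, 62F15.

## 1. Introduction

A Polya urn holds weight $v_i$ of each color $i\in E=\{0,\dots,k\}$. A draw selects a color with probability proportional to its weight, and then adds one ball, of weight 1, of that color. It is classical that the successive colors are a Dirichlet mixture of independent, identically distributed variables. Blackwell and MacQueen (1973) extended this to the random distributions of Ferguson (1973).

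Mauldin, Sudderth and Williams (1990), hereafter MSW, generalized a construction of Mauldin and Williams (1990) by placing an urn $u(p)$ at every node $p$ of the tree $E^*$ of finite words. A *round* starts at the empty word. At node $p$ it makes one draw from the urn there and, if the color is $i$, moves to $pi$. Round $n$ thus produces an infinite path $X_n=(X_{n1},X_{n2},\dots)$ and leaves a tree $u^{(n)}$ for the next round. Reading the path to base $k+1$ gives a point of $I=[0,1]$,

$$Y_n=\psi(X_n)=\sum_{r\ge1}X_{nr}(k+1)^{-r}.$$

The main theorem of MSW (their Theorem 4.2) identifies the de Finetti measure $Q_u$ of this sequence: the branching probabilities at different nodes are independent, and those at $p$ are Dirichlet with parameter $u(p)$. Their Theorems 4.1 and 4.3 are the accompanying statements of exchangeability and conjugacy. They begin with one urn, pass to finite trees by sorting the draws according to urn and comparing moments, and then treat infinite trees.

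Two shorter routes are known. One replaces each urn by its Dirichlet mixture. This idea is due to Pemantle (1988), and was developed by Enriquez and Sabot (2002) and by Sabot and Tournier (2017, Lemmas 1 and 2). The other establishes conjugacy first and recovers the urn rule from posterior means; see Ferguson (1974), Lavine (1992), and Ghosal and van der Vaart (2017, Chapter 3).

The proof below takes the draws in the order in which they occur and applies the same identity to each. That identity is ordinary Dirichlet conjugacy, written as an equality of measures. The closest earlier use of it that we know is by Staton et al. (2018), who apply it repeatedly as a rewriting rule for finite programs with two colors and integer weights. Versions for Ferguson's distributions appear in Last (2018) and Hjort (2026).

Section 2 proves the identity and section 3 proves the theorem. Section 4 recovers the conditions of MSW for continuity. The last section compares the argument with the earlier ones.

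## 2. Urn vectors and Dirichlet distributions

An *urn vector* is a vector $v\in[0,\infty)^E$ with $|v|=\sum_i v_i>0$. Let $S$ be the simplex of probability vectors on $E$, and put $F=\{i:v_i>0\}$. The Dirichlet distribution $D_v$ is carried by the face of $S$ on which $t_i=0$ for $i\notin F$, and there it has density

$$\Gamma(|v|)\prod_{i\in F}\frac{t_i^{\,v_i-1}}{\Gamma(v_i)}.$$

The reference measure is Lebesgue measure in all but one of the coordinates in $F$, or a unit mass if the face is a single point.

A *Polya tree* $u$ assigns an urn vector $u(p)$ to every $p\in E^*$. Write $u+\delta_{p,i}$ for the tree with one more ball of color $i$ at $p$.

A *strategy* is an element $\theta$ of $S^{E^*}$. It determines a probability measure on $E^{\mathbb N}$, also written $\theta$, by

$$\theta[w]=\prod_{r=1}^{s}\theta(w_1\dots w_{r-1})_{w_r},\tag{2.1}$$

where $[w]$ is the set of paths beginning with the word $w=w_1\dots w_s$.

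**Definition.** The *Polya tree prior* is the product measure $Q_u=\bigotimes_{p\in E^*}D_{u(p)}$ on strategies. We also write $Q_u$ for the resulting law of the measure $\theta$, and $\bar Q_u$ for the law of the measure $\theta\psi^{-1}$ on $I$.

The next lemma contains the only calculation needed for the theorem.

**Lemma 2.1.** *For every Polya tree $u$, node $p$ and color $i$,*

$$\theta(p)_i\;Q_u(d\theta)=\frac{u(p)_i}{|u(p)|}\;Q_{u+\delta_{p,i}}(d\theta).\tag{2.2}$$

*Proof:* If $u(p)_i=0$, both sides vanish. Otherwise the two product measures differ only in the factor at $p$, and those two factors live on the same face. Since $\Gamma(z+1)=z\Gamma(z)$, adding the ball multiplies the density of that factor by $|u(p)|\,\theta(p)_i/u(p)_i$. □

## 3. Polya trees and their de Finetti measures

Let $P_{u,n}$ be the law of the paths $(X_1,\dots,X_n)$ produced by the urn scheme started from $u$. For $x=(x_1,\dots,x_n)\in(E^{\mathbb N})^n$, let $u+x$ be the tree given by

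$$(u+x)(p)_i=u(p)_i+\#\{a\le n:\ x_a\in[pi]\}.$$

Thus $u^{(n)}=u+(X_1,\dots,X_n)$. If a Borel set $B$ of strategies depends on finitely many nodes, then $x\mapsto Q_{u+x}(B)$ is locally constant. By the monotone class theorem, this function is Borel for every Borel $B$.

The following theorem says that two experiments have the same law. In the first, we choose $\theta$ from the prior and then sample $n$ paths from it. In the second, we run the urns for $n$ rounds and then choose $\theta$ from the prior of the resulting tree.

**Theorem 3.1.** *For every Polya tree $u$ and every $n\ge 1$,*

$$Q_u(d\theta)\,\theta(dx_1)\cdots\theta(dx_n)=P_{u,n}(dx)\,Q_{u+x}(d\theta).\tag{3.1}$$

*Proof:* Let $A$ be the set obtained by prescribing the first $s$ colors of each of the $n$ paths. This prescribes $m=ns$ draws. List their nodes and colors, in the order in which they are made, as $(p_1,i_1),\dots,(p_m,i_m)$. Put $u_0=u$ and $u_j=u_{j-1}+\delta_{p_j,i_j}$. By (2.1) and by the rule for drawing,

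$$\theta^n(A)=\prod_{j=1}^m\theta(p_j)_{i_j},\qquad P_{u,n}(A)=\prod_{j=1}^m\frac{u_{j-1}(p_j)_{i_j}}{|u_{j-1}(p_j)|}.$$

The unlisted draws play no part, because they change only urns at words of length at least $s$.

Apply (2.2) to $u_0,u_1,\dots,u_{m-1}$ in turn. The $j$th application exchanges the $j$th factor of the first product for the $j$th factor of the second, so

$$\theta^n(A)\,Q_u(d\theta)=P_{u,n}(A)\,Q_{u_m}(d\theta).\tag{3.2}$$

Let $B$ be a Borel set of strategies depending only on nodes of length less than $s$. For $x\in A$, the trees $u+x$ and $u_m$ agree at those nodes, so $Q_{u+x}(B)=Q_{u_m}(B)$. Hence (3.2) says that the two probability measures in (3.1) agree on $B\times A$. As $s$ varies, these rectangles, together with the empty set, form a $\pi$-system generating the Borel sets. □

Theorems 4.1, 4.2 and 4.3 of MSW can now be read off from (3.1).

**Theorem 3.2.** *Let $u$ be a Polya tree.*

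*(a) The urn sequences $X_1,X_2,\dots$ and $Y_1,Y_2,\dots$ are exchangeable, with de Finetti measures $Q_u$ and $\bar Q_u$. That is, for all $n$ and all Borel sets $A_1,\dots,A_n\subset E^{\mathbb N}$,*

$$P[X_1\in A_1,\dots,X_n\in A_n]=\int\prod_{a=1}^n\theta(A_a)\,Q_u(d\theta),\tag{3.3}$$

*and no other law of a random probability measure on $E^{\mathbb N}$ has this property. The same holds on $I$ for the $Y_n$ and $\bar Q_u$.*

*(b) Let $\Theta$ have law $Q_u$ and, given $\Theta$, let $X_1,X_2,\dots$ be independent with law $\Theta$. Given $X_1,\dots,X_n$, the law of $\Theta$ is $Q_{u^{(n)}}$. Given only the first $s$ colors of each of these paths, it is $Q_{u'}$, where $u'$ is $u$ with the $ns$ observed balls added.*

*(c) In the setting of (b), suppose that $Y_1$ almost surely has just one expansion to base $k+1$. Given $Y_1,\dots,Y_n$, the law of $\Theta\psi^{-1}$ is $\bar Q_{u^{(n)}}$.*

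*Proof:* (a) Formula (3.3) is the $x$-marginal of (3.1). Its right side is symmetric in the $A_a$, which gives exchangeability. Replacing each $A_a$ by a preimage under $\psi$ gives the corresponding statements on $I$.

For uniqueness, consider any sequence that is independent and identically distributed given a random measure. By the strong law of large numbers, the mass which that measure gives to each $[w]$ is almost surely the limiting frequency of $[w]$ in the sequence. These countably many masses determine the measure, so the law of the sequence determines the law of the measure. On $I$, use the intervals $[0,q]$ with $q$ rational.

(b) The left side of (3.1) is the joint law of $\Theta$ and the sample, and the right side is its disintegration over the sample. For the second assertion, divide (3.2) by $P_{u,n}(A)$ whenever this is positive.

(c) The $Y_a$ have a common law, so each $X_a$ is almost surely the unique expansion of $Y_a$. Conditioning on the $Y_a$ is therefore the same as conditioning on the $X_a$, and (b) applies. □

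## 4. Continuity of the random measure

Call a measure *continuous* if it has no atoms. Since $\psi$ is at most two-to-one, $\theta$ is continuous exactly when $\theta\psi^{-1}$ is. The results of this section therefore hold for $\bar Q_u$ as well as for $Q_u$.

For a single path $y$, write $y|r$ for its first $r$ colors, and set

$$\Pi(y;u)=P_{u,1}\{y\}=\prod_{r\ge0}\frac{u(y|r)_{y_{r+1}}}{|u(y|r)|}.$$

The next result contains Theorem 5.2 of MSW, and the criterion is implicit in their proof. The calculation is modeled on that of Hjort (2026).

**Theorem 4.1.** *For a Polya tree $u$, the measure $\theta$ is $Q_u$-almost surely continuous if and only if $\Pi(y;u+y)=0$ for $P_{u,1}$-almost every $y$. In that case $\Pi(y;u)=0$ for every $y$.*

*Proof:* By (3.3), $\Pi(y;u)=\int\theta\{y\}\,Q_u(d\theta)$ for every tree $u$ and path $y$. This gives the last assertion. The function $\theta\{y\}$ is jointly Borel, being a limit of the products (2.1). Integrate it against (3.1) with $n=1$ to get

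$$\int\sum_y\theta\{y\}^2\;Q_u(d\theta)=\int\Pi(y;u+y)\,P_{u,1}(dy).$$

The left side vanishes exactly when $\theta$ is almost surely continuous. □

**Corollary 4.1.** *If $u(p)_i/|u(p)|\le\rho<1$ and $|u(p)|\ge c>0$ for all $p$ and $i$, then $\theta$ is $Q_u$-almost surely continuous.*

*Proof:* Every factor of $\Pi(y;u+y)$ has the form

$$\frac{u(p)_i+1}{|u(p)|+1}\le 1-\frac{(1-\rho)\,c}{1+c},$$

so the product is zero. □

## 5. Remarks

The whole proof consists of one density calculation, its iteration, and one $\pi$-system argument. MSW also use closed formulas for urn probabilities, de Finetti's theorem, determination by moments, the one-urn theorem, and a regrouping of the draws by urn. They prove exchangeability, the form of the mixing measure, and conjugacy separately, each for finite trees and then for infinite ones.

The argument of Sabot and Tournier (2017) applies to a tree cut off at finite depth, once the leaves are joined back to the root. It first proves the one-urn theorem by matching a product formula with the Dirichlet moments, and then regards the walk as driven by independent urns. Neither step occurs here, since the draws are never counted or regrouped. That argument also leaves the posterior to be found, whereas in (3.2) the posterior is the measure that remains on the right.

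The Bayesian argument first reduces the posterior to the cell counts of a finite partition and applies Bayes' formula. It then computes posterior means and assembles the predictive laws. Here the proof of Theorem 3.1 conditions on nothing, and (2.2) carries the predictive probability and the posterior together. In particular, zero weights and impossible samples need no attention after Lemma 2.1.

We know of no shorter complete proof of the three theorems. The gain over the last two routes is modest, however. It comes from removing steps rather than from a new principle, and specialists may well regard the iteration of (2.2) as folklore.
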